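# Nonlinearity thresholds in differential privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A curator holds a database of size $n$ and must answer a vector-valued query with $\varepsilon$-differential privacy. Counting queries can be answered with noise $\tilde O(\sqrt{n/\varepsilon})$, while De showed that some low-sensitivity queries need noise $\Omega(n)$. We ask how far from linear a query must be before it becomes this hard. We consider three measures of nonlinearity.

- **Order.** A query has order $s$ if it is the rescaled average of a low-sensitivity query over all sets of $s$ rows. For a universe of size $d\ge(\varepsilon n)^2$, the noise stays at $\tilde O(\sqrt{n/\varepsilon})$ up to $s=c\,\varepsilon n/\log d$. It jumps to $\Omega(n)$ when $s$ grows by a further constant factor.
- **Curvature.** If all second differences of the query are at most $\lambda$, the optimal worst-case noise is $\tilde\Theta(\min\{n,\sqrt{n/\varepsilon}+\lambda n/\varepsilon\})$.
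- **Degree.** When the arity and the universe size are polynomial in $\varepsilon n$, the least degree of a polynomial query that needs noise $\Omega(n)$ is $(\varepsilon n)^{1/2+o(1)}$. Up to degree about $(\varepsilon n)^{1/3}$, noise $\tilde O(\sqrt{n/\varepsilon})$ suffices.

The upper bounds extend the square-root rate of Fitzsimons and Zou from counting queries to nonlinear queries. As an application, the optimal values of many convex risk minimization problems can be released at this rate, whatever their dimension.

## 1 Introduction

Blum, Ligett and Roth [BLR08] showed that a very large number of counting queries can be answered privately with noise $o(n)$. De [De12] showed that this fails for general low-sensitivity queries, of which $O(\varepsilon n)$ can force noise $\Omega(n)$. His queries, adapted from McGregor *et al.* [MMPRTV10], are sums of exponentially many bumps placed at the words of a code. This leaves a large territory between the two classes. One might expect the noise to grow steadily as more rows are allowed to interact. We show that it does not grow at all, up to logarithmic factors, until a threshold is reached.

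We first fix the model, which is that of [De12]. A database is a histogram in
$$\mathcal D_n=\{x\in\mathbb Z_{\ge0}^d:\|x\|_1\le n\}.$$
A *query* of arity $k$ is a map $F:\mathcal D_n\to\mathbb R^k$ with $\|F(x)-F(y)\|\le1$ whenever $\|x-y\|_1=1$. Here and below, an unmarked norm is the $\ell_\infty$ norm. Linear queries are called *counting queries*.

**Definition 1.1** ([DMNS06]). A mechanism $M$ is *$\varepsilon$-differentially private* if $\Pr[M(x)\in S]\le e^\varepsilon\Pr[M(y)\in S]$ for all events $S$ and all $x,y\in\mathcal D_n$ with $\|x-y\|_1=1$. A query $F$ *can be answered with noise $\eta$* if some such mechanism satisfies $\Pr[\|M(x)-F(x)\|\le\eta]\ge0.99$ for every $x$. It *needs noise $\eta$* if it cannot be answered with less.

Throughout, $0<\varepsilon\le1$ and $\varepsilon n\ge1$. We put
$$L=\ln(d+2),\qquad \Lambda=\ln(16\,dk\,\varepsilon n)\ge L+1 .$$
Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and a tilde hides powers of $\Lambda$.

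We pad every database with blanks so that it has exactly $n$ *rows*. The rows lie in $\mathcal U=\{0,1,\dots,d\}$, where $0$ is the blank. A query is then a symmetric function of $n$ rows, and changing one row changes it by at most $2$.

**Definition 1.2.** Let $F$ be a query.

- $F$ has *order* $s$, where $1\le s\le n$, if there is a query $K:\mathcal D_s\to\mathbb R^k$ such that $F(x)=\frac ns\,\mathbb E\,K(S)$, where $S$ is a uniformly random set of $s$ rows of $x$.
- $F$ has *curvature* at most $\lambda$ if $\|F(x+e_u+e_v)-F(x+e_u)-F(x+e_v)+F(x)\|\le\lambda$ for all $x\in\mathcal D_{n-2}$ and $u,v\in[d]$.
- $F$ has *degree* at most $t$ if each coordinate of $F$ agrees on $\mathcal D_n$ with a polynomial of degree at most $t$. No bound is placed on the coefficients.

The formula $\frac ns\mathbb E K(S)$ always defines a query, since a given row lies in $S$ with probability $s/n$. Sampling in two stages then shows that order $s$ implies order $s'$ for $s\le s'\le n$. Order $1$, curvature $0$ and degree $1$ each describe exactly the counting queries, up to an additive constant. At the other end, every query has order $n$, curvature at most $2$ and degree at most $n$.

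Our results are as follows.

1. **A threshold for the order** (Theorem 3.1). Queries of order at most $\varepsilon n/(60L)$ can be answered with noise $O(\Lambda^3\sqrt{n/\varepsilon})$. For large $\varepsilon n$ and $d\ge(\varepsilon n)^2$, some query of order $3\lceil8\varepsilon n/\ln d\rceil$ needs noise $n/24$. For comparison, the net argument of [BLR08] gives $\tilde O(n^{2/3}\varepsilon^{-1/3}+s/\varepsilon)$ at order $s$, which is nearly linear in $n$ just below the threshold.

2. **Tight bounds for the curvature** (Theorem 4.1). When $d,k\ge128\varepsilon n$, the optimal noise at curvature $\lambda$ is $\min\{n,\sqrt{n/\varepsilon}+\lambda n/\varepsilon\}$, up to a factor $O(\Lambda^3)$. This gives the square-root rate for optimal values of convex problems (Corollary 4.3).

3. **The critical degree** (Theorem 5.1). Queries of degree $t$ can be answered with noise $\tilde O(\sqrt{n/\varepsilon}+t^2/\varepsilon)$. The second term disappears if $t^3\le c\,\varepsilon n/L$. For every $\gamma>0$, an explicit query of degree at most $(\varepsilon n)^{1/2+\gamma}$ needs noise $n/12$. We do not determine the exact noise for degrees between about $(\varepsilon n)^{1/3}$ and $(\varepsilon n)^{1/2}$.

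The closest earlier work concerns counting queries. Fitzsimons [Fit26] recently proved that they can be answered with noise $O(\sqrt{n\log(2d)\log(2k)/\varepsilon})$, settling a conjecture of Nikolov and Ullman. Zou [Zou26] attained this rate in polynomial time. Our logarithmic factors are larger than theirs, and our mechanisms are not efficient. Queries of order $s$ are U-statistics, and the private estimation of a single U-statistic was studied in [CLPS24]. Ullman [Ull15] answered many convex minimization queries under approximate differential privacy. We know of no earlier work on where De's lower bound sets in.

Our mechanism builds on the likelihood envelope of [Fit26], which is related to the extension theorem of [BCSZ18]. The envelope gives each output its largest likelihood over all databases, discounted by their distance from the true one. Fitzsimons controls it by sampling a few of the row changes and scaling them up. A scaled-up deletion can produce negative counts, where a nonlinear query is undefined or uncontrolled. We therefore take the envelope over insertions only, and let subsampling protect against deletions. The observation that subsampling turns one-sided privacy into two-sided privacy is due to Ghazi *et al.* [GKKMS24].

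## 2 Upper bound by subsampling and envelopes

All our upper bounds come from the theorem of this section. A *sample* is a finite multiset $Z$ over $\mathcal U$, identified with its histogram, and $|Z|$ is its size. When we choose a random subset of a sample, repeated elements are treated as distinct. Put
$$N=\lfloor\varepsilon n/6\rfloor,\qquad \mathcal Z=\{Z:N/2\le|Z|\le2N\}.$$
Publishing $F(0)$ is private and has noise at most $n$, which is $O(\sqrt{n/\varepsilon})$ when $\varepsilon n$ is bounded. So in all upper bounds we may assume $N\ge40000$. In particular, $N\ge\varepsilon n/7$.

**Theorem 2.1.** *Let $F$ be a query. Suppose that $G:\mathcal Z\to\mathbb R^k$ and $\eta>0$ satisfy the following.*

*(a) For every $x\in\mathcal D_n$ and every integer $m\in[N/2,2N]$, a uniformly random set $Z$ of $m$ rows of $x$ has $\|G(Z)-F(x)\|\le\eta$ with probability at least $1-10^{-4}$.*

*(b) $\|G(Z+e_u)-G(Z)\|\le\eta$ whenever $u\in\mathcal U$ and both samples lie in $\mathcal Z$.*

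*(c) For every sample $Z$ and every $j\ge1$ with $N/2\le|Z|+j\le2N$, the set $\{G(Z+Y):|Y|=j\}$ is covered by at most $e^{j/4}$ balls of radius $\eta\sqrt{j/N}$.*

*Then $F$ can be answered with noise $O(\Lambda^2\eta)$.*

We need a procedure whose output distribution varies slowly with the vector of true answers. We use the median mechanism of Roth and Roughgarden [RR10], with choices made by the exponential mechanism [MT07]. The moment calculation is the usual one for concentrated differential privacy [BS16].

**Lemma 2.2.** *Let $V\subset\mathbb R^k$ be finite and nonempty, let $\sigma>0$, and put $T=\lfloor\log_2|V|\rfloor+1$. There are distributions $(P_v)_{v\in\mathbb R^k}$ with a common finite support in $\mathbb R^k$ and the following properties.*

*(i) For $v\in V$, a point $z\sim P_v$ satisfies $\|z-v\|\le3\sigma\sqrt T\ln(2T(2k+1))$ with probability at least $1/2$.*

*(ii) For all $v,v'\in\mathbb R^k$ and $\alpha\ge1$,*
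$$\mathbb E_{z\sim P_{v'}}\left(\frac{P_v(z)}{P_{v'}(z)}\right)^{\alpha}\le\exp\left(\frac{\alpha^2\|v-v'\|^2}{\sigma^2}\right).$$

**Proof.** Put $\beta=1/(\sigma\sqrt T)$ and $\kappa=\ln(2T(2k+1))/\beta$. We maintain a set of candidates, initially $V$. In each round, let $y$ be a coordinatewise median of the candidates, chosen by a fixed rule. There are $2k+1$ options. The option $(i,b)\in[k]\times\{\pm1\}$ has score $b(v_i-y_i)$, and the option "stop" has score $2\kappa$. Choose an option with probability proportional to $e^{\beta\cdot\text{score}}$.

On "stop", output $y$. On $(i,b)$, keep only the candidates $w$ with $b(w_i-y_i)>0$, and output $0$ if none remain. At most half of the candidates survive a round, so there are at most $T$ rounds. Let $P_v$ be the law of the output. Its support does not depend on $v$.

In a given round, the chosen score is more than $\kappa$ below the best score with probability at most $(2k+1)e^{-\beta\kappa}=1/(2T)$. Suppose that this never happens and that $v\in V$. Then every chosen score is positive, so $v$ remains a candidate and the procedure ends with "stop". At that moment all scores are at most $3\kappa$. This proves (i).

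For (ii), fix the history before a round. Let $X$ be the log-likelihood ratio of the next option under $v$ and $v'$. It takes values in an interval of length $2\beta\|v-v'\|$. Under $v'$ we have $\mathbb Ee^X=1$, so $\mathbb EX\le0$. Hoeffding's lemma gives $\mathbb Ee^{\alpha X}\le\exp(\alpha^2\beta^2\|v-v'\|^2/2)$. Multiplying over the rounds proves (ii) for the sequence of chosen options. By Jensen's inequality, passing to the output can only decrease the moment. ∎

**Proof of Theorem 2.1.** Apply Lemma 2.2 with $V=G(\mathcal Z)$ and $\sigma=8\eta\sqrt{\Lambda/N}$. Since $|V|\le(d+2)^{2N}$, we have $T\le3N\Lambda$. So the radius in part (i), which we call $\xi$, is $O(\Lambda^2\eta)$.

*The mechanism.* For $Z\in\mathcal Z$, let
$$P'_Z(z)=P_{G(Z)}(z)\cdot\mathbf 1[\|z-G(Z)\|\le\xi].$$
This has total mass at least $1/2$. For an arbitrary sample $Z$, let
$$w_Z(z)=\max\{e^{-|Y|}P'_{Z+Y}(z):Y\text{ is a sample and }Z+Y\in\mathcal Z\},$$
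where an empty maximum is $0$.

Given $x$, form $Z$ by keeping each of its $n$ rows independently with probability $\rho=N/n\le\varepsilon/6$. Put $W_x(z)=\mathbb E\,w_Z(z)$. The mechanism outputs $z$ with probability proportional to $W_x(z)$. By Chebyshev's inequality, $\Pr[Z\notin\mathcal Z]\le4/N\le10^{-4}$. Taking $Y$ empty therefore gives
$$\sum_zW_x(z)\ge1/3.\tag{1}$$

*Privacy.* The definition of $w$ gives $0\le w_{Z+e_u}\le e\cdot w_Z$ for every sample $Z$ and every $u\in\mathcal U$. Neighboring databases $x,x'$ have $n-1$ rows in common. Let $W^\circ$ be the expectation of $w_Z$ when only these rows are sampled. Conditioning on whether the remaining row is kept, we get
$$(1-\rho)W^\circ\le W_x,\,W_{x'}\le(1+(e-1)\rho)W^\circ .$$
As $\rho\le1/6$, the functions $W_x$ and $W_{x'}$ agree pointwise within a factor $e^{3\rho}$. So do their total masses. The mechanism is therefore $6\rho$-differentially private, and $6\rho\le\varepsilon$.

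*The mass of the envelope.* We claim that whenever $N/2\le|Z|+j\le2N$,
$$\sum_z\max_{|Y|=j}P_{G(Z+Y)}(z)\le e^{j/2}.\tag{2}$$
This is clear for $j=0$. For $j\ge1$, take one of the balls in (c). Let $v_0$ be its center, and let $A$ be the set of vectors $G(Z+Y)$ in it. Then $|A|\le(d+1)^j\le e^{j\Lambda}$. As in [Fit26], we bound a maximum by a moment. With $\alpha=8\Lambda$, Lemma 2.2(ii) gives
$$\sum_z\max_{v\in A}P_v(z)\le\left(\sum_{v\in A}\mathbb E_{P_{v_0}}\Big(\frac{P_v}{P_{v_0}}\Big)^\alpha\right)^{1/\alpha}\le\exp\left(\frac{j\Lambda}\alpha+\frac{\alpha\eta^2j}{N\sigma^2}\right)=e^{j/4}.$$
Summing over the balls proves (2). Consequently, every sample $Z$ has $\sum_zw_Z(z)\le\sum_{j\ge0}e^{-j/2}<3$.

*Accuracy.* Call $Z$ typical if $Z\in\mathcal Z$ and $\|G(Z)-F(x)\|\le\eta$. Given its size, $Z$ is a uniformly random set of rows. So by (a), it is atypical with probability at most $2\cdot10^{-4}$.

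Call $z$ bad if $\|z-F(x)\|>\xi+20\eta$. If $Z$ is typical and $|Y|<20$, then (b) shows that $P'_{Z+Y}$ vanishes on bad points. By (2), for typical $Z$ the bad points have $w_Z$-mass at most $\sum_{j\ge20}e^{-j/2}<3e^{-10}$. Their $W_x$-mass is therefore at most $3e^{-10}+6\cdot10^{-4}<10^{-3}$. By (1), the output is bad with probability less than $0.01$. ∎

## 3 A threshold for the order of a query

**Theorem 3.1.**

*(i) Every query of order $s\le\varepsilon n/(60L)$ can be answered with noise $O(\Lambda^3\sqrt{n/\varepsilon})$.*

*(ii) Suppose that $\varepsilon n$ exceeds a suitable absolute constant, $d\ge(\varepsilon n)^2$ and $k\ge2\varepsilon n$. Then some query of order $3\lceil8\varepsilon n/\ln d\rceil$ needs noise $n/24$.*

We make two observations before the proof. Noise $n$ always suffices, so the noise in (ii) is optimal up to a constant. Counting queries already need noise $\Omega(\sqrt{n/\varepsilon})$ when $d,k\ge128\varepsilon n$ (see Section 4.2), so the noise in (i) is then optimal up to the factor $\Lambda^3$.

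### 3.1 Below the threshold

We verify the hypotheses of Theorem 2.1. The point is that a random set of $s$ rows contains only about $sj/N$ of the $j$ inserted rows, and these few rows are cheap to describe.

By raising the order, we may assume $s=\lfloor N/(8L)\rfloor\ge1$, so that $s\ge N/(16L)$. Write $F(x)=\mathbb E\,H(S)$ with $H=\frac nsK$. Exchanging one element of $S$ changes $H$ by at most
$$c=2n/s\le32nL/N.$$
Let $G(Z)$ be the average of $H$ over the $s$-subsets of $Z$, and put $\eta=80n\Lambda/\sqrt N$.

*Condition (a).* We have $\mathbb E\,G(Z)=F(x)$. Exchanging one of the $m$ rows of $Z$ changes $G$ by at most $cs/m=2n/m$. By Lemma A.3, with the required probability the deviation is at most $6n\sqrt{\Lambda/m}\le\eta$.

*Condition (b).* A random $s$-subset of $Z+e_u$ contains the new element with probability $s/(|Z|+1)$. When it does, exchange that element for a random unused one. The result is a uniform $s$-subset of $Z$. Hence $\|G(Z+e_u)-G(Z)\|\le4n/N\le\eta$.

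*Condition (c).* Fix $Z$ and $j$, and let $|Y|=j$. Let $S$ be a random $s$-subset of $Z+Y$, and let $I$ be the number of its elements that come from $Y$. Then $I$ is hypergeometric, with mean
$$\mu=\frac{sj}{|Z|+j}\le\frac j{4L}$$
and variance at most $\mu$. Its support is an interval of integers, so it contains $i=\lfloor\mu\rfloor$.

For each sample $B$ of size $i$, let $\Phi(B)=\mathbb E\,H(B+S')$, where $S'$ is a random $(s-i)$-subset of $Z$. These vectors do not depend on $Y$, and there are at most $(d+1)^i\le e^{j/4}$ of them. They will be the centers of the balls.

Put $g(l)=\mathbb E[H(S)\mid I=l]$. The conditional laws of $S$ for consecutive values of $l$ can be coupled to differ by one exchange. Hence $\|g(l+1)-g(l)\|\le c$, and
$$\|G(Z+Y)-g(i)\|\le c\,\mathbb E|I-i|\le c\big(\sqrt\mu+\min\{1,\mu\}\big)\le2c\sqrt\mu .$$
Also, $g(i)$ is the mean of $\Phi(B)$ over the $i$-subsets $B$ of $Y$. By Lemma A.3, some such $B$ has $\|\Phi(B)-g(i)\|\le3c\sqrt{i\Lambda}$. For this $B$,
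$$\|G(Z+Y)-\Phi(B)\|\le5c\sqrt{\mu\Lambda}\le\frac{80n\sqrt{L\Lambda j}}N\le\eta\sqrt{j/N}.$$

Theorem 2.1 now gives noise $O(\Lambda^3n/\sqrt N)=O(\Lambda^3\sqrt{n/\varepsilon})$. ∎

### 3.2 Above the threshold

Put $m=\lceil8\varepsilon n/\ln d\rceil$, $s=3m$, $q=\lfloor d/m\rfloor$ and $k_0=\lceil2\varepsilon n\rceil$. When $\varepsilon n$ is large, we have $s\le\varepsilon n\le n$ and $q\ge\sqrt d$. Moreover,
$$(\sqrt q/2)^m\ge d^{m/5}\ge e^{1.6\varepsilon n}\ge2^{k_0}.$$
Claim A.2 gives sets $\Gamma_b\subseteq[d]$ of size $m$, indexed by $b\in\{0,1\}^{k_0}$, whose pairwise intersections have size at most $m/2$. Let $x_b=a\mathbf 1_{\Gamma_b}$, where $a=\lfloor n/m\rfloor\ge n/(2m)$.

For $i\le k_0$ and $y\in\mathcal D_s$, define
$$K(y)_i=\max_{b:\,b_i=1}|\operatorname{supp}(y)\cap\Gamma_b|.$$
Any further coordinates are set to zero, here and in later constructions. Then $K$ is a query, so $F(x)=\frac ns\mathbb E\,K(S)$ has order $s$.

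Let $S$ be drawn from $x_b$. If $b_i=0$, then $K(S)_i\le m/2$. If $b_i=1$, then $K(S)_i$ counts the elements of $\Gamma_b$ that occur in $S$. Each is missed with probability at most $(1-a/n)^s\le e^{-3/2}<1/4$, so $\mathbb E\,K(S)_i\ge3m/4$. Therefore
$$\|F(x_b)-F(x_{b'})\|\ge\frac n{3m}\cdot\frac m4=\frac n{12}\qquad\text{for }b\ne b'.$$
Since $2^{k_0}>2e^{\varepsilon n}$, the packing bound (Lemma A.1) completes the proof. ∎

## 4 Tight bounds for queries of small curvature

Multiplying a query by a small constant reduces its curvature and its noise in the same proportion. So the dependence on curvature cannot have a jump. The next theorem shows that it is linear.

**Theorem 4.1.** *Let $\lambda\ge0$.*

*(i) Every query of curvature at most $\lambda$ can be answered with noise $O\big(\Lambda^3(\sqrt{n/\varepsilon}+\lambda n/\varepsilon)\big)$.*

*(ii) If $\varepsilon n\ge2$ and $d,k\ge128\varepsilon n$, then some query of curvature at most $\lambda$ needs noise $\Omega\big(\min\{n,\sqrt{n/\varepsilon}+\lambda n/\varepsilon\}\big)$.*

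### 4.1 The upper bound

Let $\Delta$ be the simplex of distributions on $\mathcal U$, with the $\ell_1$ metric. For a query $F$ and $p\in\Delta$, put
$$\bar F(p)=\mathbb E\,F(U_1,\dots,U_n),$$
where the rows $U_i$ are independent with law $p$.

**Lemma 4.2.** *For every query $F$, the map $\bar F$ is $n$-Lipschitz. If $F$ has curvature at most $\lambda$, then the following also hold.*

*(i) If $p$ is the empirical distribution of the $n$ rows of $x$, then $\|\bar F(p)-F(x)\|\le2\lambda n$.*

*(ii) Let $p\in\Delta$ and $\theta\in[0,1]$. Let $B$ be a random $i$-subset of a sample $Y$, where $1\le i\le|Y|$. Then*
$$\Big\|\mathbb E\,\bar F\big((1-\theta)p+\theta B/i\big)-\bar F\big((1-\theta)p+\theta Y/|Y|\big)\Big\|\le4\lambda n^2\theta^2/i .$$

**Proof.** Write $F(u)$ or $F(u,v)$ when one or two rows are displayed and the others are held fixed. Put $J(u,v)=F(u,v)-F(u,0)-F(0,v)+F(0,0)$, so that $\|J(u,v)\|\le\lambda$. In a direction $\nu$ with $\sum_u\nu_u=0$, the first two derivatives of $\bar F$ are
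$$n\sum_u\nu_u\,\mathbb E[F(u)-F(0)]\qquad\text{and}\qquad n(n-1)\sum_{u,v}\nu_u\nu_v\,\mathbb E\,J(u,v).$$
Their norms are at most $n\|\nu\|_1$ and $\lambda n^2\|\nu\|_1^2$. The first bound is the Lipschitz claim.

For (i), let $r_1,\dots,r_n$ be the rows of $x$. Independently for each $i$, let $U_i$ be a fresh draw from $p$ with probability $\theta$, and $r_i$ otherwise. Then $h(\theta)=\mathbb E\,F(U)$ has $h(0)=F(x)$ and $h(1)=\bar F(p)$. Writing $U^{i\to v}$ for $U$ with row $i$ replaced by $v$, we have
$$h'(\theta)=\frac1n\sum_{i,j}\mathbb E\big[F(U^{i\to r_j})-F(U^{i\to r_i})\big].$$
By the symmetry of $F$, the terms $(i,j)$ and $(j,i)$ add up to the expectation of
$$J(r_j,U_j)-J(r_i,U_j)-J(r_j,U_i)+J(r_i,U_i).$$
Thus $\|h'\|\le\frac1n\binom n2\cdot4\lambda\le2\lambda n$.

For (ii), obtain $B$ from $Y$ by deleting random elements one at a time. When the size drops from $l+1$ to $l$, the empirical distribution changes by a vector with conditional mean zero and $\ell_1$ norm at most $2/l$. By Taylor's theorem, the expectation in question changes by at most $2\lambda n^2\theta^2/l^2$. Finally, $\sum_{l\ge i}l^{-2}\le2/i$. ∎

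**Proof of Theorem 4.1(i).** We apply Theorem 2.1 with
$$G(Z)=\bar F(Z/|Z|),\qquad\eta=100\Lambda\big(n/\sqrt N+\lambda n^2/N\big).$$

For (a), Lemma 4.2 with $\theta=1$ bounds $\|\mathbb E\,G(Z)-F(x)\|$ by $2\lambda n+4\lambda n^2/m\le10\lambda n^2/N$. One exchange changes $G$ by at most $2n/m$, so Lemma A.3 bounds the deviation from the mean by $6n\sqrt{\Lambda/m}$. The sum of these bounds is at most $\eta$.

For (b), one insertion moves $Z/|Z|$ by at most $4/N$, so it changes $G$ by at most $4n/N$.

For (c), we use Maurey's empirical method [Pis81]. Put $p=Z/|Z|$, with $p$ arbitrary if $Z$ is empty. Put $\theta=j/(|Z|+j)\le\min\{1,2j/N\}$. Then
$$G(Z+Y)=\bar F\big((1-\theta)p+\theta Y/j\big).$$
If $j<4\Lambda$, a single ball around $\bar F(p)$ suffices, because $2n\theta\le8n\sqrt{\Lambda j}/N\le\eta\sqrt{j/N}$.

Otherwise let $i=\lfloor j/(4\Lambda)\rfloor\ge j/(8\Lambda)$. Take as centers the vectors $\bar F((1-\theta)p+\theta B/i)$ with $|B|=i$. There are at most $(d+1)^i\le e^{j/4}$ of them. One exchange in $B$ moves the center by at most $2n\theta/i$. By Lemmas 4.2(ii) and A.3, some $i$-subset of $Y$ gives a center whose distance from $G(Z+Y)$ is at most
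$$\frac{4\lambda n^2\theta^2}i+6n\theta\sqrt{\frac\Lambda i}\le\frac{64\Lambda\lambda n^2}N\,\theta+\frac{34\Lambda n\sqrt j}N\le\eta\sqrt{j/N}.$$
The last step uses $\theta\le\sqrt\theta\le\sqrt{2j/N}$. ∎

### 4.2 The lower bound

Put $m=\lceil\varepsilon n\rceil$, $a=\lfloor n/m\rfloor$ and $k_0=2m$. Claim A.2 with $q=64$ gives sets $\Gamma_b\subseteq[d]$ of size $m$, indexed by $b\in\{0,1\}^{k_0}$, with $|\Gamma_b\triangle\Gamma_{b'}|\ge m$ for $b\ne b'$. Let $x_b=a\mathbf 1_{\Gamma_b}$. There are $4^m>2e^{\varepsilon n}$ of these databases. By Lemma A.1, it is enough to separate their answers. We give one query for each term of the bound.

The term $\sqrt{n/\varepsilon}$ comes from the standard argument for counting queries [HT10, De12]. Let $r\in\{\pm1\}^d$ be random and let $b\ne b'$. By the Paley–Zygmund inequality, with probability at least $3/16$,
$$|\langle r,x_b-x_{b'}\rangle|\ge a\sqrt m/2\ge\sqrt{n/\varepsilon}\,/6 .$$
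Since $16^m(13/16)^{14m}<1$, some $14m\le k$ sign vectors separate all pairs by this amount.

For the other term, we smooth the bumps of [De12]. For $y\ge0$, let
$$\phi(y)=1-(1-y/a)_+^2,\qquad\psi(y)=(1-2y/m)_+^2 .$$
Let $D_b(x)$ be the $\ell_1$ distance from $(\phi(x_u))_{u\in[d]}$ to $\mathbf 1_{\Gamma_b}$. This is an affine function of the values $\phi(x_u)$, with coefficients $\pm1$. Define
$$F(x)_i=A\sum_{b:\,b_i=1}\psi(D_b(x)),\qquad A=\min\Big\{\frac n{16},\frac{\lambda n}{320\varepsilon}\Big\}.$$
At any real $x\ge0$, at most one $b$ has $D_b(x)<m/2$. In particular, $F(x_b)_i=Ab_i$, so the answers are separated by $A$.

The first partial derivatives of $F$ are continuous and are bounded by $8A/(ma)$. Along any line parallel to an axis they are piecewise polynomial, with slope at most
$$A\Big(\frac8{m^2}\cdot\frac4{a^2}+\frac4m\cdot\frac2{a^2}\Big)\le\frac{40A}{ma^2}$$
in absolute value. Since $ma\ge n/2$ and $ma^2\ge n/(8\varepsilon)$, the map $F$ is a query of curvature at most $\lambda$. The harder of the two queries proves Theorem 4.1(ii). ∎

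### A consequence for convex risk minimization

**Corollary 4.3.** *For each $i\in[k]$, let $\Theta_i$ be a nonempty compact convex subset of a Euclidean unit ball of any dimension. For $u\in[d]$, let $\ell_{i,u}:\Theta_i\to[-1,1]$ be convex and $1$-Lipschitz. Then the query*
$$F(x)_i=\min_{\theta\in\Theta_i}\sum_ux_u\,\ell_{i,u}(\theta)$$
*can be answered with noise $O(\Lambda^3\sqrt{n/\varepsilon})$.*

**Proof.** Add $\mu\|\theta\|_2^2/2$ to each objective. This changes the minimum by at most $\mu/2$. By strong convexity, the new minimizer satisfies $\|\theta_i(x)-\theta_i(x')\|_2\le\|x-x'\|_1/\mu$ for real $x,x'\ge0$. By Danskin's theorem, the derivative of the new minimum with respect to $x_u$ is $\ell_{i,u}(\theta_i(x))$. So the new minima form a query of curvature at most $1/\mu$. Apply Theorem 4.1(i) with $\mu=\sqrt{n/\varepsilon}$. ∎

## 5 The critical degree of a polynomial query

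**Theorem 5.1.** *There is an absolute constant $c>0$ such that the following hold.*

*(i) Every query of degree at most $t$ can be answered with noise $O\big(\Lambda^3(\sqrt{n/\varepsilon}+t^2/\varepsilon)\big)$.*

*(ii) If $t^3\le c\,\varepsilon n/L$, then noise $O(\Lambda^3\sqrt{n/\varepsilon})$ suffices.*

*(iii) Let $\gamma>0$, let $\varepsilon n$ be sufficiently large in terms of $\gamma$, and let $d,k\ge(\varepsilon n)^{1+\gamma}$. Then some query of degree at most $(\varepsilon n)^{1/2+\gamma}$ needs noise $n/12$.*

For example, take $d=k=\lceil(\varepsilon n)^2\rceil$ and let $\varepsilon n\to\infty$. Parts (i) and (iii) show that the least degree at which noise $n/12$ is needed is $(\varepsilon n)^{1/2+o(1)}$. In the proofs we assume $t\ge1$ and $n\ge2$.

### 5.1 From degree to curvature

Part (i) follows from Theorem 4.1(i) and the next lemma. The proof uses symmetrization and Markov's inequality for polynomials, as in Nisan and Szegedy [NS94].

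**Lemma 5.2.** *A query of degree at most $t$ has curvature at most $16t^2/n$.*

**Proof.** Let $g$ be a real function of degree at most $t$ on some $\mathcal D_m$, with $|g|\le A$. Fix a list $r$ of $m$ rows and an element $v\in\mathcal U$. Replace each row by $v$ independently with probability $\theta$. The expected value of $g$ is a polynomial in $\theta$ of degree at most $t$, bounded by $A$ on $[0,1]$. Markov's inequality (Appendix B) bounds its derivative at $0$, which gives
$$\Big|\sum_{i=1}^m\big(g(r^{i\to v})-g(r)\big)\Big|\le2t^2A.\tag{3}$$

Now fix a coordinate $f$ of the query and $u,v\in[d]$. Put $g(x)=f(x+e_u)-f(x)$ on $\mathcal D_{n-1}$, and $J(y)=g(y+e_v)-g(y)$ on $\mathcal D_{n-2}$. Then $|g|\le1$ and $|J|\le2$.

Let $y$ be a list of $n-2$ rows, and let $r$ be $y$ with a blank appended. Apply (3) to $g$ and $r$, once with $v$ and once with the blank, and subtract. This gives
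$$\Big|J(y)+\sum_{i=1}^{n-2}J(y^{i\to0})\Big|\le4t^2 .$$
By (3) applied to $J$, the sum over $i$ is within $4t^2$ of $(n-2)J(y)$. Hence $(n-1)|J(y)|\le8t^2$. ∎

### 5.2 From degree to order

Part (ii) follows from Theorem 3.1(i) and the next lemma. A polynomial of degree $t$ is an average over sets of $t$ rows, but the averaged function may have very large sensitivity. The lemma shows that on sets of $O(t^3)$ rows the sensitivity becomes constant. Treating an expectation as a polynomial in the reciprocal of the sample size is an idea from Zhandry's analysis of small-range distributions [Zha12].

**Lemma 5.3.** *If $F$ is a query of degree at most $t$ and $544t^3\le s\le n$, then $F/4$ has order $s$.*

**Proof.** Let $\Pi$ be the space of polynomial functions on $\Delta$ of degree at most $t$. For $P\in\Pi$ and an integer $r\ge1$, put $\mathcal B_rP(p)=\mathbb E\,P(\hat p)$. Here $\hat p$ is the empirical distribution of $r$ independent draws $U_1,\dots,U_r$ from $p$. Coupling the draws optimally shows that $\operatorname{Lip}(\mathcal B_rP)\le\operatorname{Lip}(P)$.

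For a monomial $P(p)=p_{u_1}\cdots p_{u_j}$,
$$\mathcal B_rP(p)=r^{-j}\sum_{i_1,\dots,i_j\in[r]}\Pr[U_{i_1}=u_1,\dots,U_{i_j}=u_j].$$
Group the index tuples by the partition of $[j]$ that records which indices are equal. A partition with $b$ blocks arises from $r(r-1)\cdots(r-b+1)$ tuples. For these tuples the probability is either zero or a fixed monomial of degree $b$. It follows that $\mathcal B_r$ maps $\Pi$ into $\Pi$. It also follows that $\mathcal B_rP(p)$ is a polynomial in $1/r$ of degree at most $t$, with constant term $P(p)$.

For nonconstant $P$ and $p\ne p'$, apply Lemma B.1 to the polynomial $h$ defined by
$$h(1/r)=\frac{\mathcal B_rP(p)-\mathcal B_rP(p')}{\operatorname{Lip}(P)\,\|p-p'\|_1}.$$
We obtain $\operatorname{Lip}(P-\mathcal B_sP)\le\operatorname{Lip}(P)/2$. Therefore
$$\operatorname{Lip}(P)\le2\operatorname{Lip}(\mathcal B_sP).\tag{4}$$
Since $\mathcal B_s$ fixes constants, it is injective on $\Pi$ and hence invertible.

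Each coordinate of $\bar F$ is the image under $\mathcal B_n$ of a member of $\Pi$, so it lies in $\Pi$. Let $R=\mathcal B_s^{-1}\bar F$, taken coordinatewise. By (4) and Lemma 4.2, $R$ is $2n$-Lipschitz. For a list $S$ of $s$ rows, put $K(S)=\frac s{4n}R(S/s)$. Changing a row moves $S/s$ by at most $2/s$, so $K$ is a query on $\mathcal D_s$.

The query $F'(x)=\frac ns\mathbb E\,K(S)$ has order $s$ and satisfies $\overline{F'}=\mathcal B_sR/4=\bar F/4$. The multinomial probabilities of the databases in $\mathcal D_n$ are linearly independent functions of $p$. Hence $F'=F/4$. ∎

### 5.3 A hard query of low degree

We prove part (iii). The database stores a word of a Reed–Muller code, and each coordinate of the query tests one symbol of that word. A Chebyshev polynomial detects which types are present in the database. The symbol is then decoded along lines, as in local decoding [BF90, KT00]. The lines are short, which keeps the degree low. Two of them meet only at the point being decoded, which keeps the sensitivity low.

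*The databases.* Fix an integer $r>2/\gamma$. Let $q$ be the power of two with $q^r\le\varepsilon n<(2q)^r$. Put $m=q^r$ and $a=\lfloor n/m\rfloor\ge n/(2m)$. We index both the types and the coordinates of the query by $\mathbb F_q^r\times\mathbb F_q$. This set has size $q^{r+1}\le(\varepsilon n)^{1+\gamma}$.

Let $\mathcal C$ be the set of polynomials $h:\mathbb F_q^r\to\mathbb F_q$ of total degree less than $q/2$. For $h\in\mathcal C$, the database $x_h$ contains $a$ copies of each pair $(u,h(u))$. We have
$$\ln|\mathcal C|=\binom{q/2-1+r}r\ln q\ge\frac{(q/2)^r}{r!}\ln q\ge\frac{\varepsilon n\ln q}{4^r\,r!}.$$
So $|\mathcal C|>2e^{\varepsilon n}$ when $\varepsilon n$ is large.

*Detecting a type.* Put $D=\lceil\frac\pi2\sqrt{n/a}\,\rceil\le3\sqrt{\varepsilon n}$ and $n'=a/\sin^2(\pi/(2D))\ge n$. With $T_D$ the Chebyshev polynomial of degree $D$, let
$$\phi(y)=\tfrac12\big(1-T_D(1-2y/n')\big).$$
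Then $\phi(0)=0$. Also $\phi(a)=1$, because $1-2a/n'=\cos(\pi/D)$. On $[0,n]$ we have $0\le\phi\le1$ and $|\phi'|\le D^2/n'\le\pi^2/(4a)<3/a$.

*The query.* Fix $(v,b)\in\mathbb F_q^r\times\mathbb F_q$. For a line $\ell$ through $v$, let $I_\ell=(\ell\setminus\{v\})\times\mathbb F_q$. The graph of each $h\in\mathcal C$ determines an indicator vector in $\{0,1\}^{I_\ell}$. For $z\in\{0,1\}^{I_\ell}$, let $g_\ell(z)$ be the Hamming distance from $z$ to the nearest such vector with $h(v)=b$.

Extend $g_\ell$ multilinearly to $[0,1]^{I_\ell}$. The extension has degree less than $q^2$, and its first partial derivatives are bounded by $1$. Define
$$F(x)_{(v,b)}=\frac a3\sum_{\ell\ni v}g_\ell\big((\phi(x_w))_{w\in I_\ell}\big).$$
The sets $I_\ell$ are disjoint, so each $x_w$ occurs in at most one summand. The bound on $\phi'$ then shows that $F$ is a query. Its degree is at most
$$q^2D\le3(\varepsilon n)^{1/2+2/r}\le(\varepsilon n)^{1/2+\gamma}$$
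when $\varepsilon n$ is large.

*Separation.* If $h(v)=b$, then $F(x_h)_{(v,b)}=0$. Suppose that $h(v)\ne b$, and take any $h'\in\mathcal C$ with $h'(v)=b$. On a line through $v$, the difference $h-h'$ is a nonzero univariate polynomial of degree less than $q/2$. It is therefore nonzero at $q/2$ or more points other than $v$. Each such point contributes $2$ to the Hamming distance, so every summand is at least $q$. There are $(m-1)/(q-1)\ge m/q$ lines through $v$. Hence
$$F(x_h)_{(v,b)}\ge am/3\ge n/6 .$$
Distinct members of $\mathcal C$ thus have answers at distance at least $n/6$, and Lemma A.1 completes the proof. ∎

## A Packings and concentration

The lower bounds use the packing argument of Hardt and Talwar [HT10], in the form for general queries given in [De12].

**Lemma A.1.** *Suppose that more than $2e^{\varepsilon n}$ databases in $\mathcal D_n$ have answers under $F$ at pairwise distance at least $2\eta$. Then $F$ needs noise $\eta$.*

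**Proof.** Suppose a private mechanism has noise $\eta'<\eta$. The balls of radius $\eta'$ around these answers are disjoint. Every database is within distance $n$ of the empty one. So on the empty database, each ball has probability at least $0.99e^{-\varepsilon n}$. These probabilities sum to more than $1$, a contradiction. ∎

The next claim is the Gilbert–Varshamov bound.

**Claim A.2.** *If $mq\le d$, there are at least $(\sqrt q/2)^m$ subsets of $[d]$ of size $m$ whose pairwise intersections have size at most $m/2$.*

**Proof.** Greedily choose words of $[q]^m$ at pairwise Hamming distance at least $m/2$. Each choice excludes at most $2^mq^{m/2}$ words. Take the graphs of the chosen words, viewed as subsets of $[m]\times[q]$. ∎

We also use a standard bounded-differences inequality for sampling without replacement.

**Lemma A.3.** *Let $\Phi$ map the $i$-subsets of a finite set to $\mathbb R^k$. Suppose that exchanging one element changes $\Phi$ by at most $c$. Then a uniformly random $i$-subset $B$ satisfies $\|\Phi(B)-\mathbb E\Phi\|\le3c\sqrt{i\Lambda}$ with probability at least $1-10^{-4}$.*

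**Proof.** Reveal the elements of $B$ one at a time. For two possible values of the next element, transposing them couples the completed sets so that they differ by at most one exchange. So the Doob martingale of each coordinate has increments at most $c$. By Azuma's inequality and a union bound, the failure probability is at most $2ke^{-9\Lambda/2}<10^{-4}$. ∎

## B Polynomials bounded at the reciprocals of the integers

We recall three classical inequalities. Let $g$ be a real polynomial of degree at most $D$ with $|g|\le A$ on $[0,b]$.

- (Markov) $|g'(y)|\le2D^2A/b$ for $0\le y\le b$.
- (Bernstein) $|g'(y)|\le DA/\sqrt{y(b-y)}$ for $0<y<b$.
- (Chebyshev) $|g(y)|\le A\,T_D(2y/b-1)$ for $y\ge b$.

The next lemma is due to Zhandry [Zha12], up to the value of the constant. We include a proof.

**Lemma B.1.** *Let $h$ be a real polynomial of degree at most $t$, where $t\ge1$. Suppose that $|h(1/r)|\le1$ for every positive integer $r$. Then $|h(1/s)-h(0)|\le1/2$ for every integer $s\ge544t^3$.*

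**Proof.** Put $R=16t$ and $g(y)=h(y)(1-Ry)^t$. Let $A$ be the maximum of $|g|$ on $[0,1/R]$, attained at $y_1$. We first show that $A\le2$. Since $|g(0)|\le1$ by continuity, we may assume that $A>0$ and $y_1>0$.

On $[0,1/(2R)]$ we have $|h|\le2^tA$. As $T_t(3)\le6^t$, Chebyshev's bound gives $|h|\le12^tA$ on $[0,1/R]$. So $|g|\le(12/16)^tA<A$ on $[15/(16R),1/R]$, and hence $y_1<15/(16R)$.

Let $y_0=1/\lceil1/y_1\rceil$. Then $|g(y_0)|\le1$ and $0\le y_1-y_0\le y_0y_1$. Bernstein's inequality gives $|g'|\le8tA\sqrt{R/y_0}$ on $[y_0,y_1]$. Therefore
$$A\le1+8tA\sqrt{Ry_0}\;y_1\le1+8tA/R=1+A/2,$$
so $A\le2$.

Markov's inequality now gives $|g'|\le256t^3$ on $[0,1/R]$. Since $s\ge R$,
$$|h(1/s)-h(0)|\le|g(1/s)-g(0)|+\big(1-(1-R/s)^t\big)\le\frac{256t^3+16t^2}s\le\frac12 .\qquad∎$$
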